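# When Two Agents Suffice: Global Convergence of an Energy-Stable Swarm-Based Inertial Algorithm in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilized swarm-based inertial scheme of Gu and Wang on $\mathbb R^d$, without merging or removal of agents, for small potential weights and small time steps. For three classes of nonconvex objectives, in every dimension, we prove that two agents suffice for global optimization. The initial positions are arbitrary, and the initial velocities are generic and large relative to the weights. With suitable constant parameters, the scheme reaches and retains the global minimum value, to any prescribed accuracy, for every $C^2$ function that equals a generic positive definite quadratic form outside a bounded set. If the friction is raised once, it converges to the global minimum with probability close to one for a class of separable functions, including those of Rastrigin and Styblinski–Tang. The same holds for every polynomial with leading part $\sum_k\alpha_kx_k^{2q}$, where $\alpha_k>0$ and $q\ge2$. Some condition on the objective is necessary: for $d\ge3$, an isotropic quadratic with one added well of radius $r$ can require order $r^{-(d-2)}$ agents, whatever the parameters. The parameter thresholds depend on the objective and the initial data, and no efficiency bound is claimed.

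## 1. Introduction

Swarm methods are widely used to minimize nonconvex functions, often with only a few agents. Their global convergence theory mostly concerns large, noisy swarms. For consensus-based and particle swarm optimization, the usual argument passes to a mean-field limit and uses diffusion to keep some density near the minimizer [5, 6]. Guarantees for two particles are known when one of them follows a Langevin diffusion [7].

Swarm-based gradient descent [2, 3] lets agents communicate through masses, which flow from high agents to the lowest one. The analysis in [2] gives convergence to a set of critical points of equal height. A global result was obtained in [4] by adding Brownian motion and taking a large crowd. The same paper shows that noninteracting gradient agents succeed only if one of them starts in the right basin.

Inertia offers a deterministic way to cross barriers. It underlies the heavy ball method for exploring local minima [8] and Griewank's generalized descent [9]. In energy-conserving descent [10], the kinetic term depends on the objective, so that a particle lingers where the objective is small. The predictions for that method rest on chaotic mixing.

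Gu and Wang [1] combined mass transfer with inertia. Their swarm-based inertial (SBI) agents obey

$$
\dot{\mathbf x}_i=\mathbf v_i,\qquad
\dot{\mathbf v}_i=-\Big(R+\frac{\dot m_i}{2(m_i+\epsilon)}\Big)\mathbf v_i-\frac{w_i}{m_i+\epsilon}\nabla F(\mathbf x_i).
\tag{1.1}
$$

They constructed a discretization, SBI-SIMEX, that dissipates the energy of every agent, and they related the stable equilibria of the system to local minima. In their experiments the method often finds the global minimum with few agents. They left open whether a small swarm can be guaranteed to do so.

We answer this question for SBI-SIMEX on $\mathbb R^d$, with merging and removal switched off. The positive results hold for any number $N\ge2$ of agents, for sufficiently small weights and time steps, and for initial velocities that are large relative to the weights.

- Suppose $F\in C^2$ equals a positive definite quadratic form outside a bounded set. Suppose also that the frequencies of the form satisfy a Diophantine condition, as they do for almost every form. Then suitable constant parameters bring the best value permanently within any prescribed distance of $\min F$ (Theorem 4.2). Inside the bounded set, $F$ is arbitrary.
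- Let $F\in C^2$ be any coercive function, and raise the friction once, from a very small value to a large one. For almost all initial data and suitable parameters, the final value is at most the second smallest of the infima of $F$ along the agents' frictionless orbits, up to a prescribed error (Theorem 4.4). This result needs no lower bound on the velocities.
- With this friction schedule, the scheme converges globally with probability close to one for a class of analytic separable functions, and for all polynomials with leading part $\sum_k\alpha_kx_k^{2q}$, $\alpha_k>0$, $q\ge2$ (Theorem 4.5).

We also prove two lower bounds. If the masses are frozen, the same schedule needs exponentially many agents on the separable benchmarks (Theorem 5.1). If the quadratic form is isotropic and $d\ge3$, no bounded number of agents works for all objectives (Theorem 5.2).

The main difficulty is that the best value of an inertial swarm is not monotone. The leader may climb out of the global well. Several agents might also climb together while sharing the mass, so that none becomes light enough to explore. We rule out the second possibility by a one-sided estimate for second differences of the best value. The best value can then rise appreciably only while another agent travels a very long distance. If every such journey passes through the global well, the best value cannot rise far.

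Section 2 recalls the scheme. Section 3 proves the one-sided estimate and derives the limiting dynamics. Section 4 contains the convergence theorems, Section 5 the lower bounds, and Section 6 a summary.

## 2. Swarm-based inertial scheme

Throughout, $F\in C^2(\mathbb R^d)$ is coercive, meaning that $F(\mathbf x)\to\infty$ as $|\mathbf x|\to\infty$, and $F_*=\min F$. We fix $N\ge2$ and the mass transfer exponent $p>0$. All agents have the same weight $w=\sigma^2$, and $\sigma,h,\epsilon\in(0,1]$. The friction $R^n\ge0$ may depend on the step, as proposed in [1, §4.2].

Let $F_-^n$ and $F_+^n$ be the smallest and largest of the values $F(\mathbf x_i^n)$. The *leader* $i_n$ is an agent that attains $F_-^n$; ties may be broken in any way. Put

$$
\mu_i^n=m_i^n+\epsilon,\qquad
\phi_i^n=\Big(\frac{F(\mathbf x_i^n)-F_-^n+\epsilon}{F_+^n-F_-^n+\epsilon}\Big)^p .
$$

**Algorithm 2.1 (SBI-SIMEX [1]).** Starting from masses $m_i^0\ge0$ with sum one, compute

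$$
\begin{aligned}
m_i^{n+1}&=m_i^n-h\phi_i^nm_i^n+h\,\mathbf 1_{\{i=i_n\}}\sum_j\phi_j^nm_j^n,\\
(1+\beta_i^n)\mathbf v_i^{n+1}&=\mathbf v_i^n-\frac{hw}{\mu_i^n}\nabla F(\mathbf x_i^n),
\qquad
\beta_i^n=hR^n+\frac{\mu_i^{n+1}-\mu_i^n}{2\mu_i^n}+\frac{h^2w\kappa}{\mu_i^n},\\
\mathbf x_i^{n+1}&=\mathbf x_i^n+h\mathbf v_i^{n+1}.
\end{aligned}
\tag{2.1}
$$

The masses remain nonnegative with sum one. Moreover, $|m_i^{n+1}-m_i^n|\le h$ and $1+\beta_i^n\ge\frac12$.

We use the scaled velocity and the scaled energy

$$
\mathbf u_i^n=\frac{\sqrt{\mu_i^n}}{\sigma}\,\mathbf v_i^n,\qquad
H_i^n=\tfrac12|\mathbf u_i^n|^2+F(\mathbf x_i^n).
\tag{2.2}
$$

Thus $wH_i^n$ is the mechanical energy of [1]. By *initial data* we mean $(\mathbf x_i^0,\mathbf u_i^0,m_i^0)_{i\le N}$, and $\mathbf v_i^0$ is then given by (2.2).

Let $H_0=\max_iH_i^0$, and let $L$ be the maximum of $\|D^2F\|$ on the closed unit neighborhood of $\{F\le H_0\}$. We always assume $\kappa\ge L$. In Sections 2 and 3, constants may depend on $F$, the initial data, $N$, $p$, $\epsilon$ and $\kappa$, but not on $\sigma$ or $h$.

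The next lemma is a local form of the energy law of [1].

**Lemma 2.2.** *If $\sigma h$ is small enough, then $|\mathbf v_i^n|\le C\sigma$, $\phi_i^n\ge\phi_0>0$, and*

$$
wH_i^{n+1}\le wH_i^n-hR^n\mu_i^n|\mathbf v_i^{n+1}|^2
\tag{2.3}
$$

*for all $i$ and $n$.*

*Proof.* Suppose inductively that $H_i^n\le H_0$ for all $i$. Then $|\mathbf v_i^n|\le C\sigma$ and $\phi_i^n\ge(\epsilon/(H_0-F_*+\epsilon))^p=:\phi_0$. By (2.1), $|\mathbf v_i^{n+1}|\le C'\sigma$, so the next step has length at most one.

Multiply the velocity equation by $\mu_i^n\mathbf v_i^{n+1}$, and use $(\mathbf v'-\mathbf v)\cdot\mathbf v'\ge\frac12(|\mathbf v'|^2-|\mathbf v|^2)$. Omitting the index $i$, we obtain

$$
\frac{\mu^{n+1}}2|\mathbf v^{n+1}|^2-\frac{\mu^n}2|\mathbf v^n|^2
+w\nabla F(\mathbf x^n)\cdot(\mathbf x^{n+1}-\mathbf x^n)+w\kappa|\mathbf x^{n+1}-\mathbf x^n|^2
\le-hR^n\mu^n|\mathbf v^{n+1}|^2 .
$$

Taylor's formula and $\kappa\ge L$ give (2.3), which closes the induction. ∎

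We say that a run *converges globally* if $F_-^n\to F_*$ and every agent whose value does not tend to $F_*$ has mass tending to zero.

**Lemma 2.3.** *In the setting of Lemma 2.2, let $R^n$ be a positive constant for large $n$. Suppose that $F$ has no critical value in $(F_*,F_*+\delta]$, and that $\min_iH_i^n\le F_*+\delta$ for some $n$. Then the run converges globally.*

*Proof.* By (2.3), $H_i^n$ converges and $\mathbf v_i^n\to0$. By (2.1), $\nabla F(\mathbf x_i^n)\to0$. The iterates are bounded, so $F(\mathbf x_i^n)$ converges to a critical value, equal to $\lim_nH_i^n$. For at least one agent this value is $F_*$. An agent with a larger limit is eventually never the leader, and its mass then satisfies $m_i^{n+1}\le(1-h\phi_0)m_i^n$. ∎

## 3. Swarming dynamics with fast mass exchange

When $\sigma$ is small, positions change slowly compared with masses. We therefore use the slow time $\tau=n\Delta$, where $\Delta=\sigma h$.

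### 3.1. A one-sided estimate for the best value

The following estimate says that the best value rises only while the leader holds almost all of the mass.

**Lemma 3.1.** *In the setting of Lemma 2.2, let $R^n\le\bar\gamma\sigma$ and $T>0$. Then*

$$
\sum_{n\Delta\le T}(1-m_{i_n}^n)\,(F_-^{n+1}-F_-^n)_+\le C\sigma,
$$

*where $C$ may also depend on $\bar\gamma$ and $T$.*

*Proof.* Write $D^n=F_-^{n+1}-F_-^n$, so that $|D^n|\le C\Delta$. Fix $n\ge1$ and put $i=i_n$, $\mathbf g=\nabla F(\mathbf x_i^n)$ and $\beta^n=\beta_i^n$.

We have $F_-^n=F(\mathbf x_i^n)$ and $F_-^{n\pm1}\le F(\mathbf x_i^{n\pm1})$. Hence Taylor's formula gives

$$
D^n\le h\,\mathbf g\cdot\mathbf v_i^{n+1}+C\Delta^2,\qquad
D^{n-1}\ge h\,\mathbf g\cdot\mathbf v_i^n-C\Delta^2 .
$$

These inequalities hold whether or not the leader changes. The velocity equation gives $(1+\beta^n)\,\mathbf g\cdot\mathbf v_i^{n+1}\le\mathbf g\cdot\mathbf v_i^n$. The leader gains the mass $h\sum_{j\ne i}\phi_j^nm_j^n$, and therefore

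$$
\tfrac14h\phi_0(1-m_i^n)\le\beta^n\le C .
$$

Combining these facts and taking positive parts, we find

$$
(1+\beta^n)D_+^n\le D_+^{n-1}+C\Delta^2 .
$$

Summation over $1\le n\le T/\Delta$ yields $\sum\beta^nD_+^n\le D_+^0+CT\Delta\le C\Delta$. Insert the lower bound for $\beta^n$ and divide by $h$. The omitted term $n=0$ is at most $C\Delta\le C\sigma$. ∎

### 3.2. Limiting dynamics

Give each agent a clock,

$$
s_i^0=0,\qquad s_i^{n+1}=s_i^n+\Delta\theta_i^n,\qquad\theta_i^n=(\mu_i^n)^{-1/2},
$$

and interpolate $(\mathbf x_i^n,\mathbf u_i^n,s_i^n)$ linearly in $\tau$. From now on a dot denotes $d/d\tau$.

**Theorem 3.2.** *Fix $F$, the initial data, $\epsilon$, $\kappa$, and a bounded piecewise constant function $\gamma(\tau)\ge0$. Consider a sequence of runs for which*

$$
\sigma+\frac h\sigma+\sup_n\Big|\frac{R^n}\sigma-\gamma(n\Delta)\Big|\longrightarrow0 .
\tag{3.1}
$$

*Then a subsequence converges locally uniformly to Lipschitz functions $(\mathbf x_i,\mathbf u_i,s_i)$, which we call a limit trajectory. Set*

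$$
\theta_i=\dot s_i,\qquad F_-=\min_iF(\mathbf x_i),\qquad
M=\max\{|\nabla F(\mathbf x_i)|\,|\mathbf u_i|:\ F(\mathbf x_i)=F_-\}.
$$

*Every limit trajectory has the following properties.*

*(i) Almost everywhere, $(1+\epsilon)^{-1/2}\le\theta_i\le\epsilon^{-1/2}$ and*

$$
\dot{\mathbf x}_i=\theta_i\mathbf u_i,\qquad
\dot{\mathbf u}_i=-\gamma\mathbf u_i-\theta_i\nabla F(\mathbf x_i).
\tag{3.2}
$$

*(ii) $\theta_i=\epsilon^{-1/2}$ almost everywhere on $\{F(\mathbf x_i)>F_-\}$.*

*(iii) For $\tau'<\tau''$,*

$$
F_-(\tau'')-F_-(\tau')\le\max_{[\tau',\tau'']}M\cdot
\min\Big\{\tau''-\tau',\ \sqrt{2\epsilon}\sum_{i=1}^2\big(s_i(\tau'')-s_i(\tau')\big)\Big\}.
\tag{3.3}
$$

*Proof.* (i) Omit the index $i$ and put $y=(\mu^{n+1}-\mu^n)/\mu^n=O(h)$. In the variables (2.2), the velocity equation reads

$$
\frac{1+y/2+hR^n+O(\Delta^2)}{\sqrt{1+y}}\,\mathbf u^{n+1}=\mathbf u^n-\Delta\theta^n\nabla F(\mathbf x^n).
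$$

The terms of first order in $y$ cancel, because of the factor $\frac12$ in (1.1). Since $h^2=o(\Delta)$, the coefficient on the left is $1+\Delta\gamma(n\Delta)+o(\Delta)$. Consequently, uniformly in $n$,

$$
\mathbf x^{n+1}-\mathbf x^n=\Delta\theta^n\mathbf u^n+o(\Delta),\qquad
\mathbf u^{n+1}-\mathbf u^n=-\Delta\big(\gamma\mathbf u^n+\theta^n\nabla F(\mathbf x^n)\big)+o(\Delta).
$$

The interpolants are uniformly Lipschitz, so a subsequence converges. Along it, $\theta^n$ converges weak-$*$ to $\dot s$. Passing to the limit in the summed equations gives (3.2).

(ii) Suppose $F(\mathbf x_i)>F_-$ on a compact interval. In all late runs of the subsequence, agent $i$ is never the leader on that interval. Its mass is multiplied by at most $1-h\phi_0$ at each step. It therefore decays at rate at least $\phi_0/\sigma$ in slow time, and tends to zero in the interior of the interval.

(iii) By Lemma 3.1, the steps with $1-m_{i_n}^n>\epsilon$ raise the best value by at most $C\sigma/\epsilon=o(1)$ in total.

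At any other step the leader has $\theta_{i_n}^n\le1$, so that

$$
D^n\le\Delta|\nabla F(\mathbf x_{i_n}^n)|\,|\mathbf u_{i_n}^n|+o(\Delta)\le\Delta\Big(\max_{[\tau',\tau'']}M+o(1)\Big).
$$

The last inequality holds because any limit of states of leaders attains $F_-$. At the same step, one of the agents $1,2$ is not the leader and has $\mu^n\le2\epsilon$. Hence $\Delta\le\sqrt{2\epsilon}\sum_{i=1}^2(s_i^{n+1}-s_i^n)$. The total duration of these steps is thus at most the minimum in (3.3), up to $o(1)$. ∎

Along a limit trajectory, $H_i=\frac12|\mathbf u_i|^2+F(\mathbf x_i)$ satisfies $\dot H_i=-\gamma|\mathbf u_i|^2$. Since $M$ is upper semicontinuous, (3.3) also gives

$$
\dot F_-\le M\quad\text{almost everywhere.}
\tag{3.4}
$$

Strong friction converts a low value of the objective into a low energy.

**Lemma 3.3.** *Let $\gamma>0$ be constant on $[\tau',\tau'+1]$, and let $H_i(\tau')\le\bar H$ for all $i$. Put $K=N(\bar H-F_*)/\gamma$. Then*

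$$
\min_iH_i(\tau'+1)\le F_-(\tau')+\sqrt K\max_{\{F\le\bar H\}}|\nabla F|+K/2 .
$$

*Proof.* The energy identity gives $\int_{\tau'}^{\tau'+1}\sum_i|\mathbf u_i|^2\le K$. By (3.4) and the Cauchy–Schwarz inequality, $F_-$ rises by at most $\sqrt K\max|\nabla F|$ on this interval. At some time in the interval, $\sum_i|\mathbf u_i|^2\le K$. The lowest agent then satisfies the asserted bound, and its energy does not increase afterwards. ∎

**Lemma 3.4.** *Suppose every limit trajectory satisfies $\min_iH_i(T)<\ell$. If the left side of (3.1) is small enough, then $\min_iH_i^n<\ell$ for all $n\ge T/\Delta$.*

*Proof.* By (2.3), it suffices to consider $n=\lceil T/\Delta\rceil$. A sequence of counterexamples satisfying (3.1) would yield a limit trajectory with $\min_iH_i(T)\ge\ell$. ∎

## 4. Global convergence with two agents

### 4.1. Constant parameters

A vector $\boldsymbol\omega\in\mathbb R^d$ is of *Roth type* if for every $\zeta>0$ there is $c>0$ such that

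$$
|\mathbf l\cdot\boldsymbol\omega|\ge c|\mathbf l|^{-(d-1+\zeta)}\qquad\text{for all }\mathbf l\in\mathbb Z^d\setminus\{0\}.
$$

Almost every vector is of Roth type, by the Borel–Cantelli lemma. By Schmidt's theorem [12], so is every vector of rationally independent algebraic numbers, such as the square roots of the first $d$ primes.

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The next lemma uses the standard Fourier argument for filling times; compare [11].

**Lemma 4.1.** *Let $\boldsymbol\omega$ be of Roth type, let $\zeta,c>0$, and put $\Lambda=a^{d-1+\zeta}$. For all large $a$ and all $\boldsymbol\vartheta\in\mathbb T^d$, the set of $s\in[0,\Lambda]$ with $\operatorname{dist}(\boldsymbol\vartheta+s\boldsymbol\omega,0)\le c/a$ is nonempty and has measure at most $Ca^{\zeta-1}$.*

*Proof.* Take nonnegative, nonzero functions $\chi\in C_c^\infty(\mathbb R^d)$ and $W\in C_c^\infty(\mathbb R)$. Let $\chi_a$ be the periodization of $\chi(a\,\cdot)$. Then

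$$
\int\chi_a(\boldsymbol\vartheta+s\boldsymbol\omega)W(s/\Lambda)\,ds
=\frac{\Lambda}{(2\pi a)^d}\sum_{\mathbf l\in\mathbb Z^d}\hat\chi(\mathbf l/a)\,\hat W(-\Lambda\,\mathbf l\cdot\boldsymbol\omega)\,e^{\mathrm i\mathbf l\cdot\boldsymbol\vartheta}.
$$

Choose $\zeta'>0$ with $(1+\zeta')(d-1+\zeta')<d-1+\zeta$. For $0<|\mathbf l|\le a^{1+\zeta'}$, the number $\Lambda|\mathbf l\cdot\boldsymbol\omega|$ exceeds a fixed positive power of $a$. These terms sum to $o(1)$ by the rapid decay of $\hat W$. The terms with $|\mathbf l|>a^{1+\zeta'}$ sum to $o(1)$ by the rapid decay of $\hat\chi$. The integral is therefore asymptotic to a positive multiple of $a^{\zeta-1}$, uniformly in $\boldsymbol\vartheta$.

For nonemptiness, take $\chi$ supported in the ball of radius $c$ and $W$ supported in $[0,1]$. For the upper bound, take them at least one on those sets. ∎

**Theorem 4.2.** *Let $F\in C^2(\mathbb R^d)$ equal $\frac12\mathbf x^\top Q\mathbf x$ outside a bounded set. Assume that $Q$ is symmetric positive definite, with eigenvalues $\omega_1^2,\dots,\omega_d^2$ and $\boldsymbol\omega$ of Roth type. Fix arbitrary initial positions and masses. Fix vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ such that neither $\boldsymbol\xi_1$ nor $\boldsymbol\xi_2$ is orthogonal to an eigenvector of $Q$. Let $0<\nu\le1/(20d)$, $\kappa\ge\sup\|D^2F\|$ and $\delta>0$.*

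*Then there is $A_0$ with the following property. Let $A\ge A_0$ and*

$$
\mathbf u_i^0=A\boldsymbol\xi_i,\qquad R^n\equiv\sigma A^{1-\nu},\qquad A^{-2d-2}\le\epsilon\le A^{-2d-1}.
\tag{4.1}
$$

*If $\sigma$ and $h/\sigma$ are small enough, depending also on $A$ and $\epsilon$, then*

$$
F_-^n\le\min_iH_i^n<F_*+\delta\qquad\text{for all }n\ge2/(\sigma h).
$$

*If $F$ has no critical value in $(F_*,F_*+\delta]$, the run converges globally.*

*Proof.* Put $\gamma=A^{1-\nu}$. By Lemmas 2.3 and 3.4, and after renaming $\delta$, it suffices to prove the following: for $\delta\le\frac14$ and large $A$, every limit trajectory satisfies $\min_iH_i(2)<F_*+3\delta$. In this proof, constants are independent of $A$, $\epsilon$ and the limit trajectory, and $o(1)$ refers to $A\to\infty$.

The scheme commutes with orthogonal changes of coordinates. We may thus write $F=\frac12\sum_k\omega_k^2x_k^2+P$, with $\omega_k>0$ and $P$ compactly supported. Let $B$ be a closed ball containing the support of $P$ and the set $\{F\le F_-(0)+1\}$. Let $\bar\tau\le\infty$ be the first time at which $F_-=F_-(0)+1$, and set

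$$
\tau_1=\frac{8\nu\log A}{\gamma},\qquad\tau_2=\frac{4\log A}\gamma .
$$

In terms of its own clock $s$, each agent solves

$$
\mathbf x'=\mathbf u,\qquad\mathbf u'=-b\,\mathbf u-\nabla F(\mathbf x),\qquad b=\gamma/\theta,\qquad\int_0^sb=\gamma\tau .
$$

Write $b=b_0+b_1$, where

$$
b_0=\gamma\sqrt\epsilon\le A^{1/2-d-\nu},\qquad0\le b_1\le\sqrt2\,\gamma .
$$

Up to time $\bar\tau$, all lowest agents lie in $B$. By Theorem 3.2(ii), $b_1=0$ almost everywhere while the agent is outside $B$.

*Step 1: decay of the energies.* For any agent, put $\tilde H=H+\frac{b_0}2\mathbf x\cdot\mathbf u$. Then

$$
\tilde H'=-b|\mathbf u|^2+\tfrac{b_0}2\big(|\mathbf u|^2-b\,\mathbf x\cdot\mathbf u-\mathbf x\cdot\nabla F\big).
$$

Outside $B$ this equals $-b\tilde H$, and $\tilde H\ge0$ there. Inside $B$ it is at most $b(-\frac12|\mathbf u|^2+C|\mathbf u|+C)$, while $\tilde H\le\frac12|\mathbf u|^2+C|\mathbf u|+C$. In both cases $\tilde H'\le b(C-\tilde H/2)$. Since $|\tilde H-H|\le\frac12H+C$, we obtain

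$$
H_i(\tau)\le C+CA^2e^{-\gamma\tau/2}\qquad(\tau\le\bar\tau,\ 1\le i\le N).
\tag{4.2}
$$

*Step 2: agents 1 and 2 keep returning to the global well.* Consider one of these two agents, with initial direction $\boldsymbol\xi$. All components $\xi_k$ are nonzero. Define

$$
\tilde\omega_k=\sqrt{\omega_k^2-b_0^2/4},\qquad c_k=u_k+(b_0/2+\mathrm i\tilde\omega_k)x_k .
$$

Direct differentiation gives

$$
c_k'=(\mathrm i\tilde\omega_k-b_0/2-b_1)c_k+b_1(b_0/2+\mathrm i\tilde\omega_k)x_k-\partial_kP .
$$

Introduce the common amplitude and the normalized modes

$$
a(s)=A\exp\Big(-\int_0^s(b_0/2+b_1)\Big),\qquad z_k=\frac{c_ke^{-\mathrm i\tilde\omega_ks}}{a}.
$$

Up to time $\min(\tau_1,\bar\tau)$ we have

$$
A^{1-8\nu}\le a\le A,\qquad z_k(0)=\xi_k+O(1/A),\qquad|z_k'|\le C\,\frac{b_1+\mathbf 1_B(\mathbf x)}a .
\tag{4.3}
$$

Let $\hat s\le s(\min(\tau_1,\bar\tau))$ be maximal such that $|z_k-\xi_k|\le|\xi_k|/2$ on $[0,\hat s]$ for all $k$.

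Let $\varrho\in(0,1]$ be a constant, to be fixed below. Divide $[0,\hat s]$ into consecutive blocks. A block that starts at $s_0$, with $a_0=a(s_0)$, ends as soon as one of three things happens:

- its length reaches $\Lambda=a_0^{d-1+\nu/2}$, in which case we call it *complete*;
- the integral of $b_1$ over it reaches $\varrho$;
- it reaches $\hat s$.

The bound on $b_0$ gives $b_0\Lambda=o(1)$ and $a_0b_0^2\Lambda=o(1)$. In particular, $e^{-2\varrho}\le a/a_0\le1$ on the block. Let $t_B(s)$ be the clock time spent in $B$ during $[s_0,s]$, and put $\vartheta_k(s)=\arg c_k(s_0)+\omega_k(s-s_0)$. We have $\operatorname{Im}c_k=\tilde\omega_kx_k$ and $|\tilde\omega_k-\omega_k|\le Cb_0^2$. Integrating (4.3) therefore yields

$$
\frac{a_0}{a(s)}\,\tilde\omega_kx_k(s)=|c_k(s_0)|\sin\vartheta_k(s)+O\big(\varrho+t_B(s)\big)+o(1).
\tag{4.4}
$$

The implied constant is independent of $\varrho$, and $|c_k(s_0)|$ is comparable to $a_0$.

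As long as $t_B\le\varrho$, formula (4.4) shows that $\mathbf x(s)\in B$ forces $\boldsymbol\vartheta(s)$ to lie within $C/a_0$ of $\{0,\pi\}^d$. By Lemma 4.1,

$$
t_B\le Ca_0^{\nu/2-1}.
\tag{4.5}
$$

The right side is smaller than $\varrho$ for large $A$. By continuity, (4.5) holds on the whole block.

Let $\mathbf x_*$ be a global minimizer. For large $A$ there is $\boldsymbol\vartheta^*$ with $|c_k(s_0)|\sin\vartheta_k^*=\omega_kx_{*,k}$ for all $k$. In a complete block, Lemma 4.1 provides a time at which $\boldsymbol\vartheta$ is within $\varrho/a_0$ of $\boldsymbol\vartheta^*$. At that time $|\mathbf x-\mathbf x_*|\le C\varrho+o(1)$, by (4.4). We now fix $\varrho$ so small that, for large $A$,

$$
\text{in every complete block, the agent visits }\{F<F_*+\delta\}.
\tag{4.6}
$$

Since $\int_0^{\hat s}b_1\le\gamma\tau_1$, at most $C\log A$ blocks are incomplete.

*Step 3: no mode loses its share of the amplitude.* By (4.1), $\hat s\le\tau_1\epsilon^{-1/2}\le CA^{d+\nu}\log A$. Complete blocks have length at least $A^{(1-8\nu)(d-1)}$. The total number of blocks is therefore at most $CA^{1+\nu+8\nu(d-1)}\log A$.

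By (4.5), each block contributes at most $CA^{-2+16\nu+\nu/2}$ to $\int\mathbf 1_B/a$. Also $b_1/a\le(1/a)'$. Hence (4.3) gives

$$
\int_0^{\hat s}|z_k'|\le CA^{-1+8\nu}+CA^{-1+(8d+10)\nu}\log A=o(1),
$$

because $(8d+10)\nu\le\frac9{10}$. The constraint defining $\hat s$ is never reached, so $\hat s=s(\min(\tau_1,\bar\tau))$.

*Step 4: the best value falls and stays low until $\tau_1$.* Consider any subinterval of $[0,\min(\tau_1,\bar\tau)]$ on which $F_-\ge F_*+\delta$. By (4.6), it contains no complete block of agent 1 or agent 2. Each of their clocks thus advances by at most $CA^{d-1+\nu/2}\log A$. Since $M\le CA$, estimate (3.3) bounds the rise of $F_-$ on the subinterval by

$$
CA\cdot A^{-d-1/2}\cdot A^{d-1+\nu/2}\log A<\delta .
\tag{4.7}
$$

It follows that $F_-\le F_-(0)+2\delta$ up to $\min(\tau_1,\bar\tau)$, and hence $\bar\tau>\tau_1$.

On the first block of agent 1, (4.5) gives $\int b_1\le C\gamma A^{\nu/2-1}=o(1)$. At the end of that block, therefore, $\gamma\tau\le b_0\Lambda+o(1)=o(1)$. The block can end neither because $\int b_1=\varrho$ nor because $\tau=\tau_1$, so it is complete. Thus $F_-<F_*+\delta$ at some time before $\tau_1$. By (4.7),

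$$
F_-(\tau_1)\le F_*+2\delta .
$$

*Step 5: the swarm comes to rest.* By (3.4) and (4.2), the rise of $F_-$ on $[\tau_1,\min(\tau_2,\bar\tau)]$ is at most

$$
C\int_{\tau_1}^{\tau_2}\big(1+Ae^{-\gamma\tau/4}\big)\,d\tau\le C\,\frac{\log A+A^{1-2\nu}}{\gamma}=o(1).
$$

Hence $\bar\tau>\tau_2$, and (4.2) gives $H_i(\tau_2)\le C$ for all $i$. Lemma 3.3 now yields $\min_iH_i(\tau_2+1)\le F_*+2\delta+o(1)$. Since $\tau_2<1$ for large $A$, the theorem follows. ∎

**Remark.** The condition at infinity can be arranged by the user. Suppose $F_0\in C^2(\mathbb R^d)$ has a global minimizer in a known ball. Take a smooth compactly supported cutoff $0\le\chi\le1$ equal to one on that ball, and a number $c>\min F_0$. Set

$$
F=\chi\,(F_0-c)+\tfrac12(1-\chi)\,\mathbf x^\top Q\mathbf x,\qquad Q=\operatorname{diag}(2,3,5,7,\dots).
$$

Theorem 4.2 applies to $F$, and every global minimizer of $F$ is a global minimizer of $F_0$.

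### 4.2. Time-dependent friction

We return to an arbitrary coercive $F\in C^2$. For a state $\mathbf z=(\mathbf x,\mathbf u)$, let $\mathbf X(s)$ be the frictionless orbit,

$$
\mathbf X''=-\nabla F(\mathbf X),\qquad(\mathbf X,\mathbf X')(0)=\mathbf z,
$$

and define its *floor* by $\underline F(\mathbf z)=\inf_{s\ge0}F(\mathbf X(s))$.

We call $\mathbf z$ *regular* if, for every $\ell>\underline F(\mathbf z)$, the longest subinterval of $[0,S]$ on which $F(\mathbf X)\ge\ell$ has length $o(S)$ as $S\to\infty$.

**Lemma 4.3.** *Almost every state is regular. So is every state on an invariant torus on which the flow is conjugate to a linear flow with rationally independent frequencies.*

*Proof.* The flow preserves Lebesgue measure on each compact set $\{H\le E\}$. Fix a rational $\ell$. By Birkhoff's theorem, for almost every $\mathbf z$ the time spent in $\{F<\ell\}$ up to $S$ is $\varphi(\mathbf z)S+o(S)$.

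The set $\{\varphi=0\}$ is invariant, so its intersection with $\{F<\ell\}$ has measure $\int_{\{\varphi=0\}}\varphi=0$. An orbit that meets the open set $\{F<\ell\}$ does so at a rational time. Therefore $\varphi>0$ for almost every state with $\underline F<\ell$. Positive frequency forces every gap in $[0,S]$ to have length $o(S)$, uniformly. It is enough to check rational $\ell$, which proves the first assertion.

On a torus as in the statement, every orbit visits every nonempty open subset with bounded gaps. This proves the second. ∎

We use the friction schedule

$$
R^n=R_1\quad\text{if }n\sigma h<T,\qquad R^n=\gamma\sigma\quad\text{if }n\sigma h\ge T .
\tag{4.8}
$$

The switching time is set in advance. It need not coincide with a visit of any frictionless orbit to a minimum.

**Theorem 4.4.** *Let $F\in C^2(\mathbb R^d)$ be coercive. Fix initial data for which the states $\mathbf z_1,\mathbf z_2$ of agents 1 and 2 are regular, and put $\Phi=\max\{\underline F(\mathbf z_1),\underline F(\mathbf z_2)\}$. Let $\delta>0$.*

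*Choose $T$ and $\gamma$ sufficiently large, then $\epsilon$ sufficiently small, and then $\sigma$, $h/\sigma$ and $R_1/\sigma$ sufficiently small. Under the schedule (4.8),*

$$
F_-^n\le\min_iH_i^n<\Phi+\delta\qquad\text{for all }n\ge(T+1)/(\sigma h).
$$

*In particular, for almost all initial data this holds with $\Phi$ equal to the second smallest of the $N$ floors.*

*Proof.* Consider a limit trajectory for the friction that equals $0$ on $[0,T)$ and $\gamma$ afterwards. By (3.2), $\mathbf x_i(\tau)=\mathbf X_i(s_i(\tau))$ for $\tau\le T$, and

$$
T/\sqrt2\le s_i(T)\le T/\sqrt\epsilon .
$$

Put $\ell=\Phi+\delta/3$. If $T$ is large, agent 1 enters $\{F<\ell\}$ before time $T$, whatever the value of $\epsilon$.

Suppose $F_-(T)>\ell$, and let $\tau'$ be the last earlier time at which $F_-=\ell$. On $[\tau',T]$, agents 1 and 2 both stay in $\{F\ge\ell\}$. By regularity, their clocks advance by $o(T/\sqrt\epsilon)$ as $\epsilon\to0$. The quantity $M$ is bounded in terms of $F$ and $H_0$ alone. Hence (3.3) gives

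$$
F_-(T)-\ell\le C\sqrt\epsilon\cdot o(T/\sqrt\epsilon)<\delta/3
$$

for small $\epsilon$, uniformly over limit trajectories. So in all cases $F_-(T)<\Phi+2\delta/3$.

For large $\gamma$, Lemma 3.3 with $\bar H=H_0$ gives $\min_iH_i(T+1)<\Phi+\delta$. Lemma 3.4 transfers this bound to the scheme. The last assertion follows from Lemma 4.3 after relabeling the agents. ∎

### 4.3. Optimization of separable and polynomial functions

We now show that typical floors equal $F_*$ for two classes of objectives:

**(a)** $F=\sum_kf_k(x_k)$, where each $f_k$ is real analytic and coercive, has finitely many critical points, and has largest critical value $\bar f_k>\min f_k$.

**(b)** $F=\sum_k\alpha_kx_k^{2q}+P$, where $\alpha_k>0$, $q\ge2$, and $P$ is any polynomial of degree less than $2q$.

Class (a) contains the Rastrigin and Styblinski–Tang functions used in [1], in every dimension. Class (b) allows arbitrary lower-order coupling of the coordinates. It contains the test family of [14], and the finite-difference Allen–Cahn and Swift–Hohenberg energies with quartic bulk terms.

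For class (b) we use the following form of the KAM theorem, due to Pöschel [13].

> Let $H^0(\mathbf I)$ be real analytic near a compact box $\mathcal D\subset\mathbb R^d$, and let $\boldsymbol\omega=\nabla H^0$ be a diffeomorphism there. Let $\zeta>0$. Suppose a real analytic Hamiltonian is sufficiently close to $H^0$ on a fixed complex neighborhood of $\mathcal D\times\mathbb T^d$. Then there are a closed set $\mathcal D'\subset\mathcal D$ with $|\mathcal D\setminus\mathcal D'|<\zeta$, and a map $\Psi$ on $\mathcal D\times\mathbb T^d$ with $\|\Psi-\mathrm{id}\|_{C^1}<\zeta$, with the following property. For $\mathbf I\in\mathcal D'$, the vector $\boldsymbol\omega(\mathbf I)$ is Diophantine, and the curves $s\mapsto\Psi(\mathbf I,\boldsymbol\vartheta+s\boldsymbol\omega(\mathbf I))$ are orbits.

**Theorem 4.5.** *Let $F$ belong to class (a) or (b). Fix arbitrary initial positions and masses, and break ties by the smallest index. Let $\mathbf u_i^0=A\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are bounded random vectors and $\boldsymbol\xi_1,\boldsymbol\xi_2$ have densities.*

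*For every $\varsigma>0$ and every sufficiently large $A$, there are deterministic positive parameters $\kappa,T,\gamma,\epsilon,\sigma,h,R_1$ such that the run with schedule (4.8) converges globally with probability at least $1-\varsigma$.*

*In class (a), it is enough that $A$ is so large that, almost surely,*

$$
\tfrac12|u_{i,k}^0|^2>\bar f_k-\min f_k\qquad(i=1,2;\ 1\le k\le d).
\tag{4.9}
$$

*Proof.* Call a state *good* if it is regular and has floor $F_*$. We first show that, for $i=1,2$, the state $\mathbf z_i$ is good with probability tending to one as $A\to\infty$, and with probability one under (4.9).

*Class (a).* Condition (4.9) holds with probability tending to one, so assume it. The coordinates of the frictionless orbit move independently, with energies $e_k>\bar f_k$.

For $e>\bar f_k$, the set $\{\frac12u^2+f_k(x)=e\}$ is a single periodic orbit, and its projection contains every minimizer of $f_k$. Its period is analytic in $e$, by the implicit function theorem. The period tends to infinity as $e\downarrow\bar f_k$. Indeed, the orbit then passes arbitrarily close to an equilibrium of energy $\bar f_k$, and also passes over a minimizer of $f_k$.

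The frequency $\omega_k(e)$ is therefore analytic and nonconstant. By Fubini's theorem, the frequencies $\omega_k(e_k)$ are rationally independent for almost every $\mathbf u_i^0$. The orbit is then dense in the product of the $d$ periodic orbits, and this torus contains a point above a global minimizer. By Lemma 4.3, the state is good.

*Class (b).* This class is invariant under translations, so we may assume $\mathbf x_i^0=0$. Put $\lambda=A^{1/q}$, $\mathbf x=\lambda\mathbf y$ and $\mathbf u=A\boldsymbol\pi$. After a constant change of time, the orbit starts at $(0,\boldsymbol\xi_i)$ and has Hamiltonian

$$
\sum_k\big(\tfrac12\pi_k^2+\alpha_ky_k^{2q}\big)+\lambda^{-2q}P(\lambda\mathbf y).
$$

The last term is $O(1/\lambda)$ on bounded complex sets.

We treat each open orthant of $\boldsymbol\xi_i$ separately. Where all coordinate energies are positive, the first term has analytic action-angle variables. By homogeneity it equals $H^0=\sum_kC_kI_k^{2q/(q+1)}$, with $C_k>0$. Its frequency map is a diffeomorphism because $q\ge2$. Choose the angles to vanish at the points $(0,\boldsymbol\xi)$ with $\boldsymbol\xi$ in the given orthant. Then $\boldsymbol\xi\mapsto\mathbf I$ is a diffeomorphism onto $(0,\infty)^d$. Take a box $\mathcal D\subset(0,\infty)^d$ that carries almost all the probability of this orthant. For small $\zeta$ and large $A$, the KAM theorem applies on $\mathcal D$.

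By the implicit function theorem, the angle component of $\Psi(\mathbf I,\boldsymbol\vartheta)$ vanishes at some $\boldsymbol\vartheta=\boldsymbol\vartheta(\mathbf I)$, where $\|\boldsymbol\vartheta(\cdot)\|_{C^1}=O(\zeta)$. The action component at that point defines a map of $\mathcal D$ that is $O(\zeta)$-close to the identity in $C^1$. This map is injective, with Jacobian $1+O(\zeta)$. The image of $\mathcal D'$ thus covers $\mathcal D$ up to measure $O(\zeta)$. Since $\boldsymbol\xi_i$ has a density, the initial state lies on one of the invariant tori with probability as close to one as we wish.

For the unperturbed torus, the map $\boldsymbol\vartheta\mapsto\mathbf y$ sends $0$ to $0$ with derivative $\operatorname{diag}(\xi_k/\omega_k)$. This matrix is invertible, uniformly on $\mathcal D$. For small $\zeta$, the inverse function theorem shows that the projection of each perturbed torus contains a ball about $0$ whose radius is independent of $A$. For large $A$, this ball contains $\mathbf x_*/\lambda$, where $\mathbf x_*$ is a global minimizer. The orbit is dense in its torus, so the state is good.

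*Choice of parameters.* Fix $A$ such that $\mathbf z_1$ and $\mathbf z_2$ are both good with probability greater than $1-\varsigma$. Since the data are bounded, one value of $\kappa$ serves for all of them. In both classes, $F$ has finitely many critical values, so we may fix $\delta$ as in Lemma 2.3.

Take $T=\gamma=j_1$, $\epsilon=1/j_2$, $\sigma=1/j_3$ and $h=R_1=\sigma^2$. Let $Z$ be the indicator of global convergence. By Theorem 4.4 and Lemma 2.3,

$$
\liminf_{j_1\to\infty}\ \liminf_{j_2\to\infty}\ \liminf_{j_3\to\infty}Z=1
$$

whenever both states are good. Three applications of Fatou's lemma give a choice of $j_1,j_2,j_3$ with $\mathbb EZ\ge1-\varsigma$. ∎

## 5. Effects of mass exchange and symmetry

The friction schedule alone does not explain Theorem 4.5. Without mass exchange, it needs exponentially many agents.

**Theorem 5.1.** *Let $F=\sum_kf(x_k)$ belong to class (a), and let $f$ have a local minimizer that is not global. Start every coordinate of every agent at the same number. Let the $u_{i,k}^0$ be independent and identically distributed, with a compactly supported density whose support satisfies the inequality in (4.9). Replace the mass update in (2.1) by $m_i^n\equiv1/N$.*

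*Then there is $\rho<1$, independent of $d$ and $N$, with the following property. For $T,\gamma$ sufficiently large, any $\epsilon$, and $\sigma$, $h/\sigma$, $R_1/\sigma$ sufficiently small, the run with schedule (4.8) satisfies*

$$
\mathbb P(F_-^n\to F_*)\le N\rho^d .
$$

*Proof.* The coordinates now perform independent, identically distributed one-dimensional runs. It suffices to bound the failure probability of one such run from below. Lemma 2.2 still applies to it. As in the proof of Theorem 3.2(i), the run converges, uniformly over the initial data, to the solution of (3.2) with the constant $\theta=(1/N+\epsilon)^{-1/2}\in[2^{-1/2},\sqrt N]$.

Let $\bar x$ be a local minimizer that is not global. Choose a compact interval $J$ around it and $\varrho>0$ such that $f\ge f(\bar x)$ on $J$, and $f>f(\bar x)+3\varrho$ near both endpoints. Let $J'\subset J$ be an open interval around $\bar x$ on which $f<f(\bar x)+\varrho$.

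The frequency of the frictionless orbit is a nonconstant analytic function of the energy, so its law has a density. By the Riemann–Lebesgue lemma, the phase at time $T$ becomes uniform and independent of the energy as $T\to\infty$. Every one of these periodic orbits crosses $J'$. Hence $\mathbb P(x(T)\in J')\ge1-\rho$ for large $T$, with $\rho<1$ depending only on $f$ and the initial law.

On $[T,T+1]$ we have $\int u^2\le C/\gamma$. The position therefore moves by at most $C\sqrt{N/\gamma}$, and $u^2\le C/\gamma$ at some time. If $x(T)\in J'$ and $\gamma$ is large, then at that time the position is in $J$ and the energy is below $f(\bar x)+2\varrho$. The discrete run is then in $J$ with energy below $f(\bar x)+3\varrho$. Its energy does not increase and its steps have length $O(\sigma h)$, so it never leaves $J$. ∎

The condition on $Q$ in Theorem 4.2 cannot simply be dropped. The obstruction is an invariant subspace; see [15] for obstructions of this kind in another swarm method. Fix $\psi\in C^\infty(\mathbb R^d)$, supported in the open unit ball, with $\psi(0)=1$. For a unit vector $\mathbf e$ and $0<r<1$, set

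$$
F_{\mathbf e}(\mathbf x)=\tfrac12|\mathbf x|^2-\psi\big((\mathbf x-\mathbf e)/r\big).
$$

**Theorem 5.2.** *Let $d\ge3$, and let the initial positions and velocities of $N$ agents have any joint law. There are a unit vector $\mathbf e$ and an event of probability at least $1-Nr^{d-2}$ on which*

$$
F_{\mathbf e}(\mathbf x_i^n)\ge\min F_{\mathbf e}+\tfrac12\qquad\text{for all }i\text{ and }n .
$$

*This holds simultaneously for all parameters of (2.1), even if they vary with the agent and the step, and for all rescalings of the initial velocities.*

*Proof.* Let $\Pi_i$ be the linear span of $\mathbf x_i^0$ and $\mathbf v_i^0$. If $\operatorname{dist}(\mathbf e,\Pi_i)\ge r$, then $\nabla F_{\mathbf e}(\mathbf x)=\mathbf x$ on $\Pi_i$. All coefficients in (2.1) are scalars, so agent $i$ stays in $\Pi_i$. There $F_{\mathbf e}\ge0$, whereas $F_{\mathbf e}(\mathbf e)=-\frac12$.

For $\mathbf e$ uniform on the sphere, the squared distance to a fixed two-dimensional subspace has the law $\mathrm{Beta}(\frac{d-2}2,1)$. The distance is therefore less than $r$ with probability $r^{d-2}$. A union bound over the agents and Fubini's theorem give the required $\mathbf e$. ∎

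For $r=\frac12$, success with probability $\frac12$ thus requires at least $2^{d-3}$ agents in the worst case. Now keep the same well, but replace the identity matrix by an arbitrarily close matrix whose frequencies are of Roth type. By Theorem 4.2, two agents suffice.

## 6. Conclusion

In SBI-SIMEX with fast mass exchange, the best value can rise only while the leader is heavy and the other agents are moving quickly. This lets two dissipative agents find and retain the global minimum, with no noise after initialization. We proved this with constant parameters for functions that are generically quadratic at infinity, and with one change of friction for the separable and polynomial classes of Section 4.3. Rotational symmetry can defeat every swarm of bounded size.

The proofs use the lightest agents as explorers, so they do not cover the removal rule of [1]. They give no practical bound on the number of iterations. We have not established the result for the Rosenbrock function, or for the classes of Section 4.3 with constant friction.

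## References

[1] X. Gu, Q. Wang, Energy-stable swarm-based inertial algorithms for optimization, arXiv:2507.09909.

[2] J. Lu, E. Tadmor, A. Zenginoglu, Swarm-based gradient descent method for non-convex optimization, arXiv:2211.17157.

[3] E. Tadmor, A. Zenginoglu, Swarm-based optimization with random descent, arXiv:2307.12441.

[4] Z. Ding, M. Guerra, Q. Li, E. Tadmor, Swarm-based gradient descent meets simulated annealing, arXiv:2404.18015.

[5] M. Fornasier, T. Klock, K. Riedl, Consensus-based optimization methods converge globally, arXiv:2103.15130.

[6] G. Borghi, H. Huang, D. Kim, Long-time stability and convergence of particle swarm optimization, arXiv:2607.24696.

[7] J. Dong, X. T. Tong, Replica exchange for non-convex optimization, J. Mach. Learn. Res. 22 (2021).

[8] H. Attouch, X. Goudou, P. Redont, The heavy ball with friction method, I. The continuous dynamical system, Commun. Contemp. Math. 2 (2000) 1–34.

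[9] A. O. Griewank, Generalized descent for global optimization, J. Optim. Theory Appl. 34 (1981) 11–39.

[10] G. B. De Luca, E. Silverstein, Born–Infeld (BI) for AI: energy-conserving descent (ECD) for optimization, Proc. ICML, 2022.

[11] J. Bourgain, F. Golse, B. Wennberg, On the distribution of free path lengths for the periodic Lorentz gas, Comm. Math. Phys. 190 (1998) 491–508.

[12] W. M. Schmidt, Simultaneous approximation to algebraic numbers by rationals, Acta Math. 125 (1970) 189–201.

[13] J. Pöschel, Integrability of Hamiltonian systems on Cantor sets, Comm. Pure Appl. Math. 35 (1982) 653–696.

[14] P. A. Parrilo, B. Sturmfels, Minimizing polynomial functions, in: Algorithmic and Quantitative Real Algebraic Geometry, DIMACS Series 60, AMS, 2003, 83–99.

[15] R. Vrabel, Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization, arXiv:2612.01385.
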